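# The Kantorovich Barrier for Network Reconfiguration with a Target Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network reconfiguration problem of Talkington, Ostrovskii and Molzahn, currents are determined by a model Laplacian and charged according to a target Laplacian. Their randomized switching algorithm is analyzed when the two coincide. We determine how far its guarantee can be extended when the ratios of target to model weights vary by a factor $K$. For every fixed rational $K>1$, it is NP-hard to approximate the optimal congestion within any constant smaller than $(K+1)^2/(4K)$. This holds for one source and one sink, on unit-weight multigraphs with a highly connected backbone and no edge budget, even if fractional switching is allowed. The constant is exact. Without a budget, closing every switch attains it. With a budget, convex optimization and randomized rounding approach it as the backbone becomes strong relative to the edge weights. When $K$ is unrestricted, the problem on $m$ edges is NP-hard to approximate within $m^c$ for some $c>0$.

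## 1 Introduction

Let $G=(N,E,w)$ be an undirected multigraph with $n$ nodes, $m$ edges and positive weights, and let $d\perp\mathbf 1$ be a demand vector. Each edge also has a target weight $\gamma_e>0$. Writing $a_e$ for the signed incidence vector of $e$, a switching vector $s$ defines the *model* and *target* Laplacians

$$L_s=\sum_e s_ew_e\,a_ea_e^\top,\qquad \Gamma_s=\sum_e s_e\gamma_e\,a_ea_e^\top .$$

Talkington, Ostrovskii and Molzahn [1] pose the problem of choosing $s$ to minimize the congestion $x^\top\Gamma_sx$ of the resulting potentials $x$. With connectivity enforced by a fixed backbone $T$, and with an edge budget $q$, it reads

$$
\begin{aligned}
\min_{s\in\{0,1\}^m}\quad &\psi(s):=x^\top\Gamma_sx\\
\text{s.t.}\quad &L_sx=d,\qquad s_e=1\ \ (e\in T),\qquad \|s\|_1\le q .
\end{aligned}
$$

They single out three kinds of target:

1. $\gamma_e=w_e$, which measures dissipated power;
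2. $\gamma_e=w_e^2/\mathrm{cap}_e^2$, which measures squared line loadings;
3. weights that express risk, such as the chance that a line starts a wildfire.

Their analysis assumes the first kind, and describes this assumption as being without loss of generality.

We compute exactly what the assumption is worth. Suppose that the ratios $\gamma_e/w_e$ vary by a factor $K$. On instances with no budget or with a strong backbone, the best polynomial-time approximation ratio is the Kantorovich constant

$$\kappa(K):=\frac{(K+1)^2}{4K}.$$

The lower bound (Theorem 1) is our main result. The matching upper bound (Theorem 2) is elementary.

### 1.1 Motivation

Randomized switching first optimizes over switching probabilities and then samples a configuration. The sampling loss in [1] is of order $\sqrt{w_{\max}\log n/\lambda_2}$, so it vanishes for unit weights and a well-connected backbone. In this regime the method is nearly optimal when $\Gamma_s=L_s$.

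One might hope to reach the other two kinds of target by optimizing the probabilities more carefully. Theorem 1 rules this out. It holds in the same regime, and it applies to the optimization over probabilities itself.

**The idea of the proof.** Take $K=3$ and two unit edges, one charged at rate $1$ and the other at rate $3$. Four units of current cost $16$ if split equally, and $12$ if split as $3+1$. The ratio is $\kappa(3)=4/3$.

We build a long strip of layers containing many such edges. The good split requires a sideways voltage gradient across every layer. We then turn every second layer over. If the resulting network were planar, potentials would decrease along both sides of the strip, and the gradients of successive layers would cancel. The gain therefore depends on the crossings between wires. We replace each crossing by a gadget that works only if a given graph has a large independent set.

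### 1.2 Related work

**Transmission switching.** Lehmann, Grastien and Van Hentenryck [2] proved that the maximum load served under line limits is hard to approximate within $2^{\log^{1-\varepsilon}n}$, using two generators, two loads and a quasi-polynomial hardness assumption. For one generator and one load they proved NP-hardness, as did Kocuk et al. [4]. NP-hardness for continuously adjustable lines appears in [3]. These problems have hard line limits and different objectives. We know of no earlier approximation threshold for $\psi$.

**Loss minimization.** For $\Gamma_s=L_s$, hardness is known under a budget [5] and under a spanning-tree constraint [6]. Such a constraint is needed there, because closing a switch never increases dissipated power. Our lower bound uses neither.

**Braess's paradox.** The closest result in form is due to Roughgarden [7]. For selfish routing with linear latencies, keeping every edge is a $4/3$-approximation, and any improvement is NP-hard. His reduction uses two disjoint paths in a *directed* graph. Electrical networks are undirected, and the undirected two-paths problem is solvable in polynomial time [8]. Our crossing gadget replaces it by a problem about two disjoint connections of low resistance.

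**Tools.** The constant $\kappa(K)$ comes from Kantorovich's inequality [9], and also bounds the inefficiency of wrongly weighted least squares [10]. The chain of two-way choices in our gadget follows the reductions of Even, Itai and Shamir [11]. That planarity constrains boundary voltages is classical; see [12]. We need a version that tolerates leakage. The rounding in Theorem 2 is Srinivasan's [13].

## 2 Preliminaries

**Definition 2.1 (Mismatch).** An instance has *mismatch at most $K$* if, after a common rescaling of $\gamma$, every ratio $\theta_e:=\gamma_e/w_e$ lies in $[1,K]$.

**Assumption 1.** The backbone $T$ is connected and spanning, and $q$ is an integer with $|T|\le q\le m$.

We write $L_T$ for the model Laplacian of the backbone and $w_{\max}$ for the largest weight.

### 2.1 Relaxed problem formulation

The relaxed feasible set is

$$S_q:=\{s\in[0,1]^m:\ s_e=1\ (e\in T),\ \|s\|_1\le q\}.$$

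Its integer points are the *configurations*. For $s\in S_q$, let $c_e=s_ew_e$, $x=L_s^\dagger d$, $\Delta_e=a_e^\top x$ and $f_e=c_e\Delta_e$. Then

$$\varphi(s):=d^\top L_s^\dagger d=\sum_e c_e\Delta_e^2,\qquad \psi(s)=\sum_e\theta_ec_e\Delta_e^2 .$$

For a flow $g$ on the edges with $c_e>0$, let $\mathcal E(g)=\sum_e g_e^2/c_e$. We use the Thomson and Dirichlet principles in the following form. If $g$ meets the demands $d$, then

$$\mathcal E(g)=\varphi(s)+\mathcal E(g-f),\qquad \varphi(s)=\max_y\,\bigl(2d^\top y-y^\top L_sy\bigr). \tag{1}$$

### 2.2 A convex surrogate

Let $\bar L_s$ be the Laplacian with weights $s_e\bar w_e$, where $\bar w_e=w_e^2/\gamma_e$. Put $\bar\varphi(s)=d^\top\bar L_s^\dagger d$. By (1), $\bar\varphi$ is convex and nonincreasing in each coordinate.

**Lemma 1 (Kantorovich inequality).** *If the mismatch is at most $K$, then $\bar\varphi(s)\le\psi(s)\le\kappa(K)\,\bar\varphi(s)$ for all $s\in S_q$.*

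The proof is in Appendix A.1.

### 2.3 The source of hardness

Let $\operatorname{ind}(H)$ denote the independence number of a graph $H$. We use the following consequence of the gap theorem of Håstad [14], as derandomized by Zuckerman [15].

**Fact 1.** *Given a graph $H$ on $\nu$ vertices and an integer $1\le k\le\nu$, it is NP-hard to distinguish $\operatorname{ind}(H)\ge k$ from $\operatorname{ind}(H)\le k/\sqrt\nu$.*

We may assume that $H$ has an edge.

## 3 Main Results

### 3.1 The crossing gadget

Given $(H,k)$ and an integer $h\ge1$, set $M=4\nu^3h^2$ and $\omega=2h/(Mk)$. The gadget has four terminals $a,b,a',b'$ and is built from $M$ copies of $H$.

- **Tracks.** For each vertex $v$ of each copy, add an $a$–$b$ path with $\nu$ new internal nodes $[v,u]$, one for each vertex $u$ of that copy. Its last edge has weight $\omega$, and its other $\nu$ edges have weight $\nu\omega$.
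- **Pairs.** Each edge $uv$ of each copy defines the pair of nodes $\{[u,v],[v,u]\}$. Number the pairs $1,\dots,P$, one copy after another.
- **Chain.** Take junction nodes $z_0=a',z_1,\dots,z_P=b'$. Join both nodes of pair $t$ to $z_{t-1}$ and to $z_t$ by edges of weight $2Ph$.

A path along the chain occupies a node of every pair, so the tracks that it leaves intact form an independent set in each copy.

**Lemma 2 (Crossing gadget).**

*(a) If $\operatorname{ind}(H)\ge k$, the gadget has two node-disjoint subgraphs, one joining $a$ to $b$ and the other joining $a'$ to $b'$, each with effective resistance at most $1/h$.*

*(b) Suppose $\operatorname{ind}(H)\le k/(2h^2)$. For every coloring of the nodes with two colors, there is an edge set $F$ of total weight at most $1/h$ with the following property. The gadget minus $F$ does not contain both an $a$–$b$ path of one color and an $a'$–$b'$ path of the other.*

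The proof is in Appendix A.2.

### 3.2 The strip

Write $K=p/p'>1$ with positive integers $p,p'$. Fix an even integer $W\ge16p^2$, and set

$$I=(K+1)W,\qquad D=W^2,\qquad h=W^8,\qquad B_0=K(K+1)WD .$$

The demand will be $I$ units from a source $\sigma$ to a sink $\tau$.

**Cells.** For $0\le i\le D$ and $j\in\mathbb Z$, define

$$C_{i,j}=\bigl[\,i+j(K+1),\ i+(j+1)(K+1)\,\bigr]\cap[0,I],\qquad y_{i,j}=-Ki-(K-1)j .$$

Keep only the cells of positive length. Each row $i$ tiles $[0,I]$ with $W$ or $W+1$ cells.

**Layers.** For $1\le i\le D$, layer $i$ has an *upper* node $u_{i,j}$ for each cell $C_{i-1,j}$ and a *lower* node $v_{i,j}$ for each cell $C_{i,j}$. Each overlap of length $\mu>0$ between the two rows gives one edge.

- The overlap $C_{i-1,j}\cap C_{i,j}$ gives a *safe* edge $u_{i,j}v_{i,j}$ of weight $\mu/K$.
- The overlap $C_{i-1,j+1}\cap C_{i,j}$ gives a *risky* edge $u_{i,j+1}v_{i,j}$ of weight $\mu$.

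Risky edges have $\theta_e=K$. Every other edge of the construction has $\theta_e=1$.

**Feeders.** Let $y_\sigma=\max_jy_{0,j}+1$ and $y_\tau=\min_jy_{D,j}-1$. Join $\sigma$ to each $u_{1,j}$ by a path of $p'(y_\sigma-y_{0,j})$ edges, each of weight $p'|C_{0,j}|$. Join each $v_{D,j}$ to $\tau$ by a path of $p'(y_{D,j}-y_\tau)$ edges, each of weight $p'|C_{D,j}|$. These lengths and weights are positive integers.

**Wires.** For each cell $C_{i,j}$ with $1\le i<D$, a *wire* joins $v_{i,j}$ to $u_{i+1,j}$. The *ideal strip* is obtained by contracting every wire.

**Lemma 3 (The strip).**

*(a) Ordered by the position of their overlaps in $[0,I]$, the edges of a layer form a path with at most $2W+1$ edges. It traverses safe edges from upper to lower nodes, and risky edges from lower to upper nodes. All weights lie in $[1/p,1]$, and all but the first and last equal $1$. The safe edges have total weight $W$, and so do the risky edges.*

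*(b) In the ideal strip, the potential at the node of $C_{i,j}$ is $y_{i,j}$, up to a common additive constant, and the current through that node is $|C_{i,j}|$. The congestion is at most $(1+2/W)B_0$.*

The proof is in Appendix A.3.

### 3.3 Folding the strip

Draw the network in a rectangle, with $\sigma$ on the top side and $\tau$ on the bottom side. Draw layers $1,\dots,D$ from top to bottom as horizontal paths that span the rectangle. Odd layers run from left to right and even layers from right to left. Let $\ell_i$ and $r_i$ be the left and right ends of layer $i$.

The feeders can be drawn without crossings. The wires between consecutive layers reverse their order. Draw them as in a bubble sort, so that every two cross once and no three meet at a point. There are at most $D\binom{W+1}{2}\le W^4$ crossings.

Cut out a small disc around each crossing and insert a copy of the gadget. One wire enters and leaves at $a,b$, and the other at $a',b'$. Each remaining piece of wire becomes an edge of weight $h$.

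All edges outside the gadgets belong to the backbone. Split each gadget edge $e$ into a backbone edge of weight $\zeta w_e$ and a parallel switchable edge of weight $(1-\zeta)w_e$. Here

$$1/\zeta=\bigl\lceil w_{\rm gad}\,(y_\sigma-y_\tau)^2\bigr\rceil+1,$$

where $w_{\rm gad}$ is the total weight of all gadget edges. The backbone is connected and spanning.

A *state* assigns a conductance $c_e\in[\zeta w_e,w_e]$ to each gadget edge, and $c_e=w_e$ to every other edge. Every fractional switching vector gives a state. Every state with all $c_e\in\{\zeta w_e,w_e\}$ comes from a configuration.

**Lemma 4 (Working crossings).** *If $\operatorname{ind}(H)\ge k$, some configuration has $\psi\le(1+5/W)B_0$.*

**Lemma 5 (Boundary monotonicity).** *Suppose $\operatorname{ind}(H)\le k/(2h^2)$. In any state, the potentials $x$ and the voltage $V=x(\sigma)-x(\tau)$ satisfy*

$$x(\ell_{i+1})\le x(\ell_i)+V/D,\qquad x(r_{i+1})\le x(r_i)+V/D\qquad(1\le i<D).$$

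**Lemma 6 (Failing crossings).** *If $\operatorname{ind}(H)\le k/(2h^2)$, every state has $\psi\ge(1-3p/\sqrt W)\,\kappa(K)B_0$.*

The proofs are in Appendices A.4–A.6.

### 3.4 The lower bound

**Theorem 1 (Kantorovich barrier).** *Fix a rational $K>1$ and $\varepsilon\in(0,1)$. Given an instance and a rational $B>0$, it is NP-hard to distinguish the following two cases:*

- *some configuration has $\psi(s)\le B$;*
- *every $s\in S_q$, integral or fractional, has $\psi(s)\ge(1-\varepsilon)\,\kappa(K)\,B$.*

*This holds for multigraphs with*

$$d=\mathbf e_\sigma-\mathbf e_\tau,\qquad w_e=1,\qquad \gamma_e\in\{1,K\},\qquad q=m,\qquad \lambda_2(L_T)\ge n .$$

**Corollary 1.1.** *There is an absolute constant $c>0$ such that, when $K$ is part of the input, the optimal congestion of these instances is NP-hard to approximate within $m^c$.*

Both are proved in Appendix A.7.

*Remark.* The same gap holds for the plain sum of squared line currents, with two types of line. Scale the weights by $p$ and regroup the risky edges into parallel edges of weight $K$. Then $w_e\in\{1,K\}$ and $\gamma_e=w_e^2$, so every configuration has $\psi=\sum_e f_e^2$.

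### 3.5 The matching guarantee

**Theorem 2 (Attaining the barrier).** *Consider any instance with mismatch at most $K$ and arbitrary demands.*

*(a) If $q=m$, then $\psi(\mathbf 1)\le\kappa(K)\min_{S_q}\psi$.*

*(b) For any $q$, let $s\in S_q$ satisfy $\bar\varphi(s)\le(1+\alpha)\min_{S_q}\bar\varphi$. In polynomial time one can sample a configuration $\tilde s$, always within budget, such that*

$$\mathbb E\,\psi(\tilde s)\le\kappa(K)\,(1+\alpha)\Bigl(1+\frac{4Kw_{\max}}{\lambda_2(L_T)}\Bigr)\min_{S_q}\psi .$$

The proof is in Appendix A.8.

Finding $s$ in part (b) is the convex problem solved in [1], with $w_e$ replaced by $w_e^2/\gamma_e$. If $w_{\max}/\lambda_2(L_T)\le1/n$, as in Theorem 1, the ratio for fixed $K$ is $\kappa(K)(1+\alpha)(1+O(1/n))$.

## 4 Conclusion

Randomized switching extends to a general target Laplacian after a change of weights, at the cost of a factor $\kappa(K)$. No polynomial-time method can improve this factor unless $\mathrm P=\mathrm{NP}$, or $\mathrm{NP}\subseteq\mathrm{BPP}$ if it is randomized. In particular, when there is no budget, no such method has a better constant worst-case ratio than closing every switch.

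Our hard instances are not planar, and their unit weights and strong backbone rely on parallel edges. We leave open the threshold for planar networks with one source and one sink. We also do not determine the threshold when a binding budget is combined with a weak backbone.

## A Proofs

### A.1 Proof of Lemma 1

Assume $d\ne0$. The current $f$ meets the demands. Its energy under the conductances $s_e\bar w_e=c_e/\theta_e$ is $\sum_e\theta_ec_e\Delta_e^2=\psi$. Thomson's principle gives $\bar\varphi\le\psi$.

For the other inequality, put $X=x^\top\bar L_sx=\sum_ec_e\Delta_e^2/\theta_e$. Dirichlet's principle, applied to multiples of $x$, gives $\bar\varphi\ge\varphi^2/X$. Since $\theta+K/\theta\le K+1$ on $[1,K]$,

$$2\sqrt{K\psi X}\le\psi+KX\le(K+1)\varphi .$$

Hence $\psi\le\kappa(K)\varphi^2/X\le\kappa(K)\bar\varphi$. ∎

### A.2 Proof of Lemma 2

(a) In each copy, take the tracks of an independent set of size $k$. These $Mk$ tracks are in parallel, and each has resistance $2/\omega$. Together they have resistance $2/(Mk\omega)=1/h$.

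Every pair has a node outside the chosen tracks. The chain path through one such node per pair has $2P$ edges of weight $2Ph$, so its resistance is $1/h$.

(b) Unless $a,b$ have one color and $a',b'$ have the other, take $F=\emptyset$. Otherwise call the color of $a,b$ red and the other color blue.

*Case 1: all junctions are blue, and every pair contains a blue node.* A red $a$–$b$ path uses no chain edge, so it is a track. In each copy, the entirely red tracks correspond to an independent set. Let $F$ consist of their last edges. No red $a$–$b$ path survives, and $F$ has weight at most

$$M\operatorname{ind}(H)\,\omega=2h\operatorname{ind}(H)/k\le1/h .$$

*Case 2: for some $t$, either $z_t$ is red or both nodes of pair $t$ are red.* Let $F$ consist of all track edges in the copy containing pair $t$. Its weight is

$$\nu(\nu^2+1)\,\omega\le2\nu^3\omega\le1/h .$$

A blue path avoids $a$ and $b$. Once $a$, $b$ and $F$ are deleted, the tracks of earlier copies attach to the chain only before pair $t$, and those of later copies only after it. Every remaining $a'$–$b'$ path therefore passes through a node of pair $t$ and through $z_t$. No such path is blue. ∎

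### A.3 Proof of Lemma 3

(a) Before intersection with $[0,I]$, the overlaps alternate between length $K$ (safe) and length $1$ (risky). Consecutive overlaps share a cell, which gives the path

$$\dots,\ u_{i,j},\ v_{i,j},\ u_{i,j+1},\ v_{i,j+1},\ \dots$$

The interval $[0,I]$ covers exactly $W$ periods of this pattern. It therefore meets at most $2W+1$ overlaps in positive length, and truncates at most the first and last. The safe overlaps have total length $KW$ and the risky ones have total length $W$, so both total weights equal $W$.

All lengths are multiples of $1/p'$. Hence every weight is at least $1/(Kp')=1/p$.

(b) Extend $y$ linearly along the feeders. The drop of $y$ is $K$ on a safe edge and $1$ on a risky edge. So the current on each layer edge equals the length of its overlap. Likewise, the current on a feeder equals the length of its cell.

The node of $C_{i,j}$ thus receives and emits $|C_{i,j}|$ units. The source emits $I$ units and the sink absorbs them. Hence $y$ is the electrical potential.

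Each layer contributes $WK^2+KW$ to the congestion, for a total of $B_0$. The drop along a feeder is at most $(K-1)W+1\le KW$. The feeders therefore contribute at most $2IKW=2B_0/W$. ∎

### A.4 Proof of Lemma 4

In every gadget, close the switches on the two subgraphs of Lemma 2(a) and open all the others. Each wire is now realized by its own subnetwork, and these subnetworks are node-disjoint. A wire has at most $W$ crossings and $W+1$ pieces, so its subnetwork has resistance at most $3W/h$.

Let $\mathcal E_*=I(y_\sigma-y_\tau)$ be the energy of the ideal strip. We compare the true current $f$ with the ideal one by constructing a flow and a potential.

*The flow.* Let $g$ be the ideal current, routed electrically through the subnetwork of each wire. The wires add energy at most

$$D\cdot I^2\cdot 3W/h=3(K+1)^2/W^3\le1 .$$

Thus $\mathcal E(g)\le\mathcal E_*+1$.

*The potential.* Extend $y$ to be constant on the subnetwork of each wire, and equal to $y_\tau$ on all unused gadget nodes. All values lie in $[y_\tau,y_\sigma]$. The only additional energy is on gadget edges whose switch is open, and it is at most

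$$\zeta\,w_{\rm gad}(y_\sigma-y_\tau)^2\le1 .$$

By (1), $\varphi\ge2\mathcal E_*-(\mathcal E_*+1)=\mathcal E_*-1$.

Applying (1) again gives $\mathcal E(g-f)=\mathcal E(g)-\varphi\le2$.

Now use the norm $\|g\|_\theta^2=\sum_e\theta_eg_e^2/c_e$, for which $\psi=\|f\|_\theta^2$. We have $\|g-f\|_\theta^2\le2K$. By Lemma 3(b),

$$\|g\|_\theta^2\le(1+2/W)B_0+1\le(1+3/W)B_0 .$$

Since $\sqrt{2K}\le\sqrt{B_0}/(2W)$, the triangle inequality yields

$$\psi\le(1+2/W)^2B_0\le(1+5/W)B_0 .\qquad∎$$

### A.5 Proof of Lemma 5

We treat the left side; the right side is symmetric. Suppose $x(\ell_i)<x(\ell_{i+1})$, and fix a threshold $\xi$ strictly between these values. Color a node red if its potential exceeds $\xi$, and blue otherwise.

All conductances are positive and the network is connected, so the maximum principle applies. It shows that all potentials lie in $[x(\tau),x(\sigma)]$, that every red node has a red path to $\sigma$, and that every blue node has a blue path to $\tau$.

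The blue path from $\ell_i$ to $\tau$ must meet layer $i+1$. The red path from $\ell_{i+1}$ to $\sigma$ must meet layer $i$. Hence both layers contain both colors.

Apply Lemma 2(b) in every gadget, and let $F$ be the union of the resulting edge sets. Since $c_e\le w_e$ and $|\Delta_e|\le V$, the total absolute current on $F$ is at most

$$\eta:=W^4V/h .$$

*Step 1: planarity.* We claim that the network minus $F$ cannot contain both a red $\ell_{i+1}$–$\sigma$ path and a blue $\ell_i$–$\tau$ path.

Suppose that it does. Inside the gadgets, these paths split into subpaths between terminals. Draw each such subpath as a chord of the gadget's disc. We obtain two curves in the rectangle. Their endpoints occur on its boundary in the order $\sigma,\ell_i,\ell_{i+1},\tau$, which alternates between the colors. The curves must therefore meet.

The paths are node-disjoint, and the drawing has no crossings outside the discs. So a red chord and a blue chord meet inside one disc. They have four distinct endpoints, so they are the diagonals $ab$ and $a'b'$. This contradicts the choice of $F$.

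*Step 2: a small drop at the threshold.* Suppose the red path is missing. Let $U$ be the red component of $\ell_{i+1}$ in the network minus $F$. It contains neither $\sigma$ nor $\tau$, so its net outgoing current is zero.

Every edge that leaves $U$ and is not in $F$ ends at a blue node, and so carries positive outgoing current. Each such edge therefore carries at most $\eta$.

Walk along layer $i+1$ from $\ell_{i+1}$ until the first blue node. No layer edge is in $F$, so the last edge of this walk leaves $U$. Its weight is at least $1/p$, so its drop is at most $p\eta$. The threshold $\xi$ lies between the potentials of its endpoints.

If the blue path is missing instead, use the blue component of $\ell_i$ and reverse the signs. This gives an edge of layer $i$ with the same two properties.

*Step 3: covering the thresholds.* Every $\xi\in(x(\ell_i),x(\ell_{i+1}))$ lies in the potential interval of an edge of layer $i$ or $i+1$ whose drop is at most $p\eta$. The two layers have at most $4W+2$ edges. Hence

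$$x(\ell_{i+1})-x(\ell_i)\le(4W+2)\,p\eta=\frac{(4W+2)\,p}{W^4}\,V\le\frac VD .\qquad∎$$

### A.6 Proof of Lemma 6

Write $\kappa=\kappa(K)$. We may assume $\psi\le\kappa B_0$, since otherwise there is nothing to prove.

Orient each layer edge from its upper node to its lower node. Let $A_i$ and $R_i$ be the total currents on the safe and risky edges of layer $i$. The edges of a layer form a $\sigma$–$\tau$ cut, so $A_i+R_i=I$.

Put $\delta_i=A_i-R_i$, and let $\psi_i$ be the contribution of layer $i$ to $\psi$. By Cauchy–Schwarz and Lemma 3(a),

$$\psi_i\ge\frac{A_i^2+KR_i^2}{W}=\frac{(K+1)(I^2+\delta_i^2)}{4W}-\frac{(K-1)I\delta_i}{2W}.$$

Discard the term $\delta_i^2$ and sum over the layers. Since $\kappa B_0=DW(K+1)^3/4$, we obtain

$$\psi\ge\kappa B_0-\frac{K^2-1}{2}\sum_i\delta_i. \tag{2}$$

It remains to bound $\sum_i\delta_i$. Let $t_i$ be the potential of the first node of layer $i$ minus that of its last node. Telescoping along the layer gives

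$$t_i=\sum_{e\text{ safe}}\Delta_e-\sum_{e\text{ risky}}\Delta_e .$$

The expression for $\delta_i$ is the same, with each $\Delta_e$ multiplied by $w_e$. The two differ only on the first and last edges, where $|\Delta_e|\le\sqrt{p\psi_i}$. Hence

$$\delta_i\le t_i+2\sqrt{p\psi_i}.$$

Because of the folding, $t_i=x(\ell_i)-x(r_i)$ for odd $i$, and $t_i=x(r_i)-x(\ell_i)$ for even $i$. As $D$ is even, we can regroup the sum as

$$\sum_it_i=x(\ell_1)-x(\ell_D)+\sum_{\substack{i\text{ even}\\ i<D}}\bigl(x(\ell_{i+1})-x(\ell_i)\bigr)+\sum_{i\text{ odd}}\bigl(x(r_{i+1})-x(r_i)\bigr).$$

The first difference is at most $V$. By Lemma 5, each of the other $D-1$ differences is at most $V/D$. Thus $\sum_it_i\le2V$.

Also $V=\varphi/I\le\psi/I$, and $\sum_i\sqrt{\psi_i}\le\sqrt{D\psi}$. Using $\psi\le\kappa B_0$, we get

$$\sum_i\delta_i\le\frac{2\kappa B_0}{I}+2\sqrt{pD\kappa B_0}.$$

Substituting into (2) gives

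$$\frac{\psi}{\kappa B_0}\ge1-\frac{K-1}{W}-2(K-1)\sqrt{\frac{p}{(K+1)W}}\ge1-\frac{3p}{\sqrt W},$$

where the last step uses $K\le p$. ∎

### A.7 Proof of Theorem 1 and Corollary 1.1

Let $W$ be the least even integer that is at least $(4p/\varepsilon)^2$. Take an instance $(H,k)$ from Fact 1. We may assume $\nu\ge4W^{32}$, since smaller instances can be solved in constant time. Then $k/\sqrt\nu\le k/(2h^2)$.

Build the network of Section 3.3, with no budget. Lemma 4 applies in the first case of Fact 1, and Lemma 6 applies in the second. The ratio between their bounds is at least

$$\kappa(K)\,\frac{1-3p/\sqrt W}{1+5/W}\ge\kappa(K)\Bigl(1-\frac{4p}{\sqrt W}\Bigr)\ge(1-\varepsilon)\,\kappa(K).$$

It remains to normalize the instance. Its size, its weights and $1/\zeta$ are polynomially bounded in $\nu$ and $W$. Since $\omega=1/(2\nu^3hk)$, every weight is a multiple of $1/Q$, where

$$Q=2pp'\nu^3hk/\zeta .$$

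Multiply all model and target weights by $n^3Q$. Replace each edge by the corresponding number of parallel unit edges, keeping its ratio $\theta_e$ and its membership in the backbone. This does not change the set of states, apart from the scaling. Finally, divide the demand by $I$.

These operations divide every congestion value by $n^3QI^2$. We therefore take

$$B=\frac{(1+5/W)B_0}{n^3QI^2}.$$

To bound the connectivity, let $y\perp\mathbf 1$ be a unit vector. Two of its entries differ by at least $1/\sqrt n$. The corresponding nodes are joined by a backbone path with fewer than $n$ steps, each consisting of at least $n^3$ parallel unit edges. By Cauchy–Schwarz, $y^\top L_Ty\ge n$. Hence $\lambda_2(L_T)\ge n$, which proves the theorem.

For the corollary, take $\varepsilon=1/2$ and an integer $K$, so that $W=64K^2$. Choose the largest $K$ for which $4W^{32}\le\nu$. Then $K=\Theta(\nu^{1/64})$, and the reduction still runs in polynomial time, with $m=\nu^{O(1)}$. The gap is at least $\kappa(K)/2\ge K/8$. This exceeds $m^c$ for a suitable $c>0$ and all large $\nu$. ∎

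### A.8 Proof of Theorem 2

(a) By Lemma 1 and the monotonicity of $\bar\varphi$, every $s\in S_q$ satisfies

$$\psi(\mathbf 1)\le\kappa(K)\bar\varphi(\mathbf 1)\le\kappa(K)\bar\varphi(s)\le\kappa(K)\psi(s).$$

(b) We round as in [13]. While two coordinates are fractional, move them by opposite amounts, in a random step of mean zero that stays in $[0,1]^m$ and makes at least one of them integral. If one fractional coordinate remains, round it alone, again with mean zero. The result satisfies $\mathbb E\tilde s=s$ and $\|\tilde s\|_1\le\lceil\|s\|_1\rceil\le q$.

The process is a martingale, and each increment has at most two nonzero coordinates. The covariance matrix of each increment is therefore at most twice its diagonal. Summing over the increments gives

$$\operatorname{Cov}(\tilde s)\preceq2\operatorname{diag}\bigl(s_e(1-s_e)\bigr). \tag{3}$$

Let $\bar x=\bar L_s^\dagger d$ and $\bar\Delta_e=a_e^\top\bar x$. Define the residual

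$$\rho=d-\bar L_{\tilde s}\bar x=\sum_e(s_e-\tilde s_e)\,\bar w_e\bar\Delta_e\,a_e .$$

Substituting $d=\bar L_{\tilde s}\bar x+\rho$ gives

$$\bar\varphi(\tilde s)=\bar x^\top\bar L_{\tilde s}\bar x+2\rho^\top\bar x+\rho^\top\bar L_{\tilde s}^\dagger\rho .$$

The first term has expectation $\bar\varphi(s)$, and the second has expectation zero. For the third, we have $\bar L_{\tilde s}\succeq L_T/K$. Using (3) and $\|a_e\|^2=2$,

$$\mathbb E\,\rho^\top\bar L_{\tilde s}^\dagger\rho\le\frac{K\,\mathbb E\|\rho\|^2}{\lambda_2(L_T)}\le\frac{4K}{\lambda_2(L_T)}\sum_es_e\bar w_e^2\bar\Delta_e^2\le\frac{4Kw_{\max}}{\lambda_2(L_T)}\,\bar\varphi(s).$$

Finally, Lemma 1 gives $\psi(\tilde s)\le\kappa(K)\bar\varphi(\tilde s)$ and $\bar\varphi(s)\le(1+\alpha)\min_{S_q}\psi$. Combining these bounds proves the claim. ∎
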